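# On Parasitic Minima in Non-Linear Least Squares: Two Additional Parameters Suffice for Identifiable Problems with Small Noise

Claude

*Autonomous unpublished manuscript*

We consider smooth non-linear least squares problems with $k$ parameters in a convex body and data in a Hilbert space $H$. We ask how many parameters must be added to the model, together with a data-independent penalty, in order to remove the parasitic local minima for all data in some neighborhood of the attainable set. For identifiable models (embeddings) we prove that i) two additional parameters always suffice: on a compact convex parameter set, every stationary point other than the global minimizer is then a strict saddle, ii) one suffices generically when $k\ge2$, but not when $k=1$ and $\dim H\ge3$, and iii) removing the saddles as well can require $N-k$ additional parameters when $H=\mathbb R^N$. No size×curvature condition is assumed. Without identifiability, two additional parameters ensure that all local minima fit such data to a prescribed accuracy. In infinite dimension, i) holds without penalty. These are existence results, and no lower bound is given for the size of the neighborhood.

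*Keywords:* Non-linear least squares, parasitic stationary points, unimodality, extended modeling, overparameterization, strict saddles, proximal smoothness, Hilbert space

## 1. Introduction

Let $C$ be a convex body of $\mathbb R^k$, $H$ a real Hilbert space, and $\varphi:\mathbb R^k\to H$ a $\mathcal C^\infty$ map, which we call a *model*. The model is *identifiable* if $\varphi$ is injective on $C$ and $\varphi'(x)$ is injective for all $x\in C$. Given data $z\in H$, one wants to

$$\text{minimize } |\varphi(x)-z|^2 \text{ over } x\in C. \tag{1}$$

For $z$ in a neighborhood $\vartheta$ of the attainable set $D=\varphi(C)$, one would like that:

$$\text{the minimizer is unique and locally Lipschitz in } z, \tag{2}$$

$$\text{no other point can stop a local minimization algorithm.} \tag{3}$$

Requirement (2) holds for every identifiable model, because $D$ is then *proximally smooth* in the sense of F. H. Clarke, R. J. Stern and P. R. Wolenski [5](1995). The difficulty is (3). The *strictly quasi-convex* sets of G. Chavent [2](1991), [3](2010) were designed for it: the distance to $z\in\vartheta$ is *unimodal* on them, that is, it has a single stationary point. They are compared with other generalized convex sets in [4](2015). But the size×curvature conditions used to recognize them require that $D$ does not turn too much, and many models do have parasitic local minima.

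A common remedy is to *extend* the model. One adds parameters $t\in\mathbb R^m$ and minimizes

$$J_z(x,t)=|\psi(x,t)-z|^2+\rho(x,t), \tag{4}$$

where $\psi$ and the penalty $\rho\ge0$ do not depend on $z$, and

$$\psi(x,0)=\varphi(x),\qquad \rho(x,0)=0\qquad\forall x\in C. \tag{5}$$

This is the extended modeling of seismic inversion, see W. W. Symes [20](2008). Its success is proved for a transmission problem in [21]. Overparameterization is also known to remove parasitic minima in low-rank semidefinite programming [1] and in the squared-stress problem [7, 25]. These proofs use the structure of the problem at hand, and the number of added parameters grows with its size.

Two general devices are known. R. Crane and F. Roosta [6](2021) add one parameter per datum, which makes every stationary point a global minimizer; but then every $x$ fits the data. J. Sohl-Dickstein and K. Kawaguchi [19](2019), following [17, 15], modify an arbitrary loss by means of two parameters; as they point out, this only sends the parasitic minima to infinity. S. Liang, R. Sun and R. Srikant [18](2019) prevent this escape for a class of neural networks, at the price of more neurons than samples. The effect of a given parameterization on stationary points is studied in [16].

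We determine here how many additional parameters are needed when the parameter set remains compact and the minimizer still identifies $x$. A *strict saddle* is an interior stationary point where the Hessian has a negative eigenvalue. We call any other stationary point a *trap*. An extension is *benign* if, for $z$ near $D$, $J_z$ has a single trap, which lies within a constant times the noise level of the true parameter. It is *unimodal* if, in addition, there are no saddles (Definition 2.2).

The paper is *not* about efficient algorithms. The extensions are built from a global knowledge of $\varphi$, they oscillate rapidly, and the admissible noise level depends on $\varphi$ and can be very small (Remark 2.5).

Section 2 contains the definitions and a stability property. Section 3 shows how to convert a finite graph into a smooth landscape, and Section 4 builds the extension near $t=0$ together with a suitable graph. In Section 5 we prove our main result, in which models carry the topology of $\mathcal C^\infty$ convergence on compact sets:

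**Theorem 1.1.** *Let $C\subset\mathbb R^k$ be a convex body and $H$ a Hilbert space. Then:*

1. *Every identifiable model has a benign extension with two additional parameters.*
2. *If $k\ge2$, one additional parameter suffices for an open and dense subset of the identifiable models. If $k=1$ and $\dim H\ge3$, one does not suffice for a non-empty open set of identifiable models.*
3. *If $H=\mathbb R^N$ with $N>k$, every identifiable model has a unimodal extension with $N-k$ additional parameters, and a non-empty open set of identifiable models have none with fewer.*
4. *For every model, identifiable or not, and every $\epsilon>0$, there exist an extension with two additional parameters and $\delta>0$ such that, if $d(z,D)<\delta$, every trap $(x,t)$ of $J_z$ satisfies $d(x,C)<\epsilon$ and $|\varphi(x)-z|<\epsilon$.*
5. *If $\dim H=\infty$, one can take in part 1 $\rho=0$ and $\psi$ an embedding. The extended attainable set is then proximally smooth.*

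So parasitic local minima can be removed with a number of parameters independent of $k$, $H$ and $\varphi$, whereas unimodality can force the model to have the full dimension of the data space.

The upper bound in part 3 is an immediate consequence of the classical disc theorem. The other proofs borrow two ideas. The step by step perturbation of Property 4.2 follows W. Thurston's jiggling [22] and S. K. Donaldson's estimated transversality [9]. Drawing a graph on a grid and interpolating it into a smooth function is a technique from the complexity theory of local search [14, 11], where it serves to produce hard instances. The role of dimension three recalls the dimension-raising open maps of D. C. Wilson [24], which are only continuous.

Throughout, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote Hilbert norms and scalar products, $|\cdot|_\infty$ is the maximum norm, and $d_1$ is the $\ell^1$ distance. "Smooth" means $\mathcal C^\infty$, and $K$ denotes various constants.

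## 2. Extensions and traps

**Definition 2.1.** An *extension* of $\varphi$ with $m$ additional parameters consists of a convex body $\widetilde C\subset\mathbb R^k\times\mathbb R^m$ containing $C\times\{0\}$, and of smooth maps $\psi:\widetilde C\to H$ and $\rho:\widetilde C\to[0,\infty[$ which satisfy (5). We write $p=(x,t)$ and $n=k+m$.

A point $p\in\widetilde C$ is *stationary* for a function $J$ if $\langle\nabla J(p),p'-p\rangle\ge0$ for all $p'\in\widetilde C$. It is a *trap* if it is stationary and either $p\in\partial\widetilde C$ or $\nabla^2J(p)$ is positive semidefinite. Every local minimizer is a trap. It is immediate that:

$$J_j\to J\text{ in }\mathcal C^2(\widetilde C),\quad p_j\to p,\quad p_j\text{ trap of }J_j\quad\Longrightarrow\quad p\text{ trap of }J. \tag{6}$$

**Definition 2.2.** An extension is *benign* if there exist $\delta,K>0$ such that, for all $z$ in $\vartheta=\{z\in H\mid d(z,D)<\delta\}$, the function $J_z$ of (4) has exactly one trap $p(z)$, which is locally Lipschitz in $z$ and satisfies

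$$|p(z)-(y,0)|\le K|z-\varphi(y)|\qquad\forall y\in C.$$

It is *unimodal* if moreover $p(z)$ is the only stationary point of $J_z$.

**Remark 2.3.** The point $p(z)$ is the global minimizer of $J_z$. As $\widetilde C$ is compact, any algorithm whose cluster points satisfy the first and second order necessary optimality conditions converges to $p(z)$, from every initial guess. □

It is enough to consider exact data:

**Property 2.4.** Suppose that, for every $y\in C$, the point $(y,0)$ is interior to $\widetilde C$, is the only trap of $J_{\varphi(y)}$, and has a positive definite Hessian. Then there is $\epsilon>0$ such that every function within $\epsilon$ of some $J_{\varphi(y)}$ in $\mathcal C^2(\widetilde C)$ has exactly one trap, at which its Hessian is positive definite. Moreover the extension is benign.

*Proof.* By compactness there are $\alpha,r_0>0$ such that $\nabla^2J_{\varphi(y)}\ge2\alpha$ on the ball of center $(y,0)$ and radius $r_0$, and this ball is interior to $\widetilde C$. By (6), for $\epsilon$ small all traps of the perturbed function lie in this ball, where its Hessian is at least $\alpha$. So there is at most one trap, and the global minimizer is one.

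This applies to $J_z$ when $|z-\varphi(y)|$ is smaller than some $\delta>0$. The Lipschitz estimates follow from strong convexity on the ball and from $\nabla J_z-\nabla J_{z'}=-2\psi'^*(z-z')$. When $|z-\varphi(y)|\ge\delta$, the inequality of Definition 2.2 only requires $K\ge\operatorname{diam}(\widetilde C)/\delta$. □

**Remark 2.5.** The noise level $\delta$ cannot be prescribed. If $n(n+3)/2<\dim H$ and $x_0\in C$, some unit vector $e$ is orthogonal to all first and second derivatives of $\psi$ at $(x_0,0)$. This point is then a trap for $z=\varphi(x_0)+e$, as it is for $z=\varphi(x_0)$. Hence $\delta\le\epsilon$ if $D$ passes within $\epsilon<1$ of every point of the unit sphere centered at $\varphi(x_0)$. □

## 3. Collars and descent graphs

We first make (4) affine by the usual lifting to a paraboloid. Let $E=H\times\mathbb R$ and $\omega=(0,1)\in E$. For $a\in H$ and $\eta\in\mathbb R$, let

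$$[a,\eta]=(a,|a|^2+\eta)\in E,$$

and call $\eta$ the *height* of this point. The set $E_+$ of points of positive height is convex. For $z\in H$, the function

$$\ell_z(a,b)=b-2\langle a,z\rangle+|z|^2$$

is affine on $E$, and satisfies

$$\ell_z[a,\eta]=|a-z|^2+\eta,\qquad \ell_z(P+s\omega)=\ell_z(P)+s .$$

So an extension is a map $F=[\psi,\rho]$ into $E$, and $J_z=\ell_zF$.

In Sections 3 and 4 we suppose that

$$m\in\{1,2\},\qquad n=k+m\ge3. \tag{7}$$

We write $t=r\theta$ with $r=|t|$, and $u=(x,\theta)$. When $m=2$, the unit circle is parameterized by $\mathbb R/\mathbb Z$. When $m=1$, the sign $\theta$ is not counted as a coordinate, and the graphs and grids below are built separately for each sign. In both cases $u$ has $n-1$ coordinates $u_i$.

**Definition 3.1.** Let $L$ be a positive integer. A *collar* is a smooth map $F^0:\mathbb R^k\times\mathbb R^m\to E$, with values in $E_+$ for $t\ne0$, such that for all $z\in D$, $|x|_\infty\le L+4$ and $r\le5$:

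$$\partial_r^2\,\ell_zF^0<0\quad\text{if } r\ge1, \tag{8}$$

$$x_i\,\partial_{x_i}\ell_zF^0>0\quad\text{if }|x_i|\ge L. \tag{9}$$

For $h_0$ the inverse of an integer, let $T$ be the finite set of points $u$ with coordinates in $h_0\mathbb Z$ and $|x|_\infty\le L+1$.

**Definition 3.2.** A *descent graph* of mesh $h_0$ for $F^0$ is a finite graph, with vertices labelled by points of $E_+$, such that:

i) for each $v\in T$ it has a vertex of degree one, called a *terminal*, with label $F^0(v,3)$;

ii) all degrees are at most $2n$;

iii) for every $z\in D$, each vertex has a neighbor whose label has a strictly smaller value of $\ell_z$, except possibly the terminals where $\partial_r\ell_zF^0(v,3)>0$.

**Property 3.3.** Let $F^0$ be a collar which has descent graphs of arbitrarily small mesh, and let

$$\widetilde C=\{|x|_\infty\le L+3,\ |t|\le5\}.$$

Then there is a smooth map $F:\widetilde C\to E$, equal to $F^0$ for $r\le1$ and with values in $E_+$ for $r>0$, such that for all $z\in D$ the function $\ell_zF$ has no trap on $\partial\widetilde C$ and no trap with $r\ge1$.

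*Proof.* Take a descent graph of mesh $h_0<1/n$. Step 3 will require $h_0$ to be small in terms of $F^0$ only.

*Step 1: drawing the graph.* Put the terminal $v$ at $(v,3)$, and the other vertices at distinct rational points of

$$\Omega=\{|x|_\infty<L+2,\ 3<r<4\}.$$

By ii), we can draw from each vertex a short segment parallel to a coordinate axis for each incident edge, in distinct directions. At a terminal we use the direction of increasing $r$.

Now complete the edges one at a time. Since $n\ge3$, the complement in $\Omega$ of the segments already drawn is open and connected. So each edge can be drawn as a simple polygonal arc, with rational corners and sides parallel to the axes, which meets the others only at common vertices.

The drawing is contained in the lines of a grid of mesh $h$, where $h_0/h$ is an integer. Let $S$ be the set of grid points on the drawing.

*Step 2: labelling the grid.* We define a map $G$ into $E_+$ for $|x|_\infty\le L+4$ and $0<r\le6$. By compactness of $D$, there is $\mu>0$ such that the neighbor in iii) can always be chosen lower by more than $\mu$.

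(a) On an edge whose ends have labels $P$ and $Q$, the grid point at a fraction $s$ of the length receives the value

$$G=(1-s)P+sQ+\mu s(1-s)\omega .$$

(b) For each grid value of $u$ and for $0<r\le3$, we set

$$G(u,r)=F^0(u,r)+K_0\min\{d_1(u,T),\,nh_0\}\,\omega,$$

where $K_0$ exceeds all $|\partial_{u_i}\ell_zF^0|$, $z\in D$, on this region. This agrees with (a) at the terminals.

(c) Every grid point $p\notin S$ with $r>3$ receives the value $[0,W+d_1(p,S)]$. Here $W$ exceeds all values of $\ell_zG$, $z\in D$, given by (a) and (b).

We extend $G$ by multi-affine interpolation on the cells of the grid: in $u$ for $r\le3$, and in $(u,r)$ for $r\ge3$. The resulting map is continuous. We claim that:

$$\begin{gathered}\text{for every }z\in D\text{ and every grid point with }r\ge3,\text{ the function }\ell_zG\\ \text{has a negative one-sided derivative in one of the }2n\text{ coordinate directions.}\end{gathered} \tag{10}$$

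There are four cases.

- At a vertex of the graph, (10) follows from iii) and the choice of $\mu$.
- At another point of $S$, the values along the edge form a strictly concave sequence, so one of the two neighbors is lower.
- At a point $(u,3)$ with $u\notin T$, we move one step towards the nearest point of $T$ if $d_1(u,T)\le nh_0$. This lowers $\ell_zG$ by the choice of $K_0$. Otherwise $|x_i|>L+1$ for some $i$, and we decrease $|x_i|$ and use (9).
- At a point of type (c), we move one step towards the nearest point of $S$.

By compactness, the derivative in (10) can be chosen below a fixed negative constant.

We note also that $\ell_zG$ increases with $|x_i|$ where $|x_i|\ge L+2$, and increases with $r$ where $r\ge4$, with slopes bounded away from zero. This follows from (9), (b) and (c).

*Step 3: smoothing.* Let $w$ be the $h$-periodic function equal to $s(h-s)$ on $[0,h]$. For $0<\epsilon<h/4$, set

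$$G_\epsilon=G+\epsilon\Big(\sum_i w(u_i)+w(\max\{r,3\})\Big)\omega .$$

In the region $r\ge1$, along any line parallel to a coordinate axis, $\ell_zG_\epsilon$ is continuous and piecewise smooth. Its second derivative is negative between the kinks. The kinks occur only at grid values, and for the coordinate $r$ only at grid values $r\ge3$.

Let $\kappa\ge0$ be a smooth function of integral one supported in $[-\epsilon,\epsilon]$. Let $F^1$ be the convolution of $G_\epsilon$ with $\kappa$ in each of the $n$ coordinates. We define

$$F=(1-\zeta(r))F^0+\zeta(r)F^1,$$

where $\zeta$ is smooth, $0\le\zeta\le1$, $\zeta=0$ for $r\le1$ and $\zeta=1$ for $r\ge2$. Since $E_+$ is convex, $F$ has positive height for $r>0$.

For $\epsilon$ small, (9) and the end of Step 2 show that $\ell_zF$ has a positive outward derivative across each face $|x_i|=L+3$ and $r=5$. So no point of $\partial\widetilde C$ is stationary.

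For $1\le r\le2$, the map $F^1-F^0$ and its first two derivatives in $r$ are $O(h_0+\epsilon)$, with constants which do not depend on the graph. By (8), $\partial_r^2\ell_zF<0$ there if $h_0$ and $\epsilon$ are small. So this region contains no trap.

*Step 4: there is no trap with $r\ge2$.* Let $p$ be such a trap. It is interior, so in the coordinates $(u,r)$ the gradient vanishes at $p$ and the Hessian is positive semidefinite.

Along the line through $p$ parallel to one of the axes, $\ell_zF^1=g*\kappa$, where $g$ is an average of $\ell_zG_\epsilon$ over the other coordinates. The function $g$ has the properties listed in Step 3, and $g''$ is bounded between the kinks independently of $\epsilon$. Let $s$ be the coordinate of $p$ on this line.

Since $(g*\kappa)''(s)\ge0$, there must be a kink within $\epsilon$ of $s$, whose left and right slopes satisfy $g'_-<g'_+$. Next, $0=(g*\kappa)'(s)$ is a convex combination of $g'_-$ and $g'_+$, up to $O(\epsilon)$. Hence

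$$g'_-\le K\epsilon,\qquad g'_+\ge-K\epsilon .$$

This holds for each of the $n$ coordinates. So $p$ is within $\epsilon$, in each coordinate, of a grid point $p^*$ with $r\ge3$.

On a grid hyperplane, the one-sided derivatives of $G$ across that hyperplane are Lipschitz functions of the other coordinates. Therefore $g'_\pm$ differ by $O(\epsilon)$ from the left and right derivatives of $\ell_zG$ at $p^*$. So the one-sided derivatives of $\ell_zG$ at $p^*$ in all $2n$ directions are at least $-K\epsilon$, with $K$ independent of $\epsilon$ and $z$. For $\epsilon$ small this contradicts (10). □

## 4. Construction of a collar and of its graph

Let $U$ be a convex polytope which contains $C$ in its interior. When $\varphi$ is identifiable, we take $U$ so small that $\varphi$ is an embedding of $U$. Let $L$ be an integer such that $U\subset\{|x|_\infty<L-1\}$. For $y\in C$ we set

$$e(x,y)=\varphi(y)-\varphi(x),\qquad A_y(x)=|e(x,y)|^2+\sigma(x)^2 .$$

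Here $\sigma\ge0$ is smooth, and vanishes exactly on a polytope $C_1\subset\operatorname{int}U$ which contains $C$ in its interior. It is chosen so that, for $|x|_\infty\le L+4$:

$$\nabla A_y(x)\ne0\ \text{ if }x\notin\operatorname{int}U,\qquad x_i\,\partial_iA_y(x)>0\ \text{ if }|x_i|\ge L. \tag{11}$$

To obtain this, take $\sigma(x)=\sum_j c_j\exp(-1/l_j(x))$, summed over those $j$ for which $l_j(x)>0$. The affine functions $l_j$ form two groups: those which define $C_1$ by the inequalities $l_j\le0$, and the functions $\pm x_i-L+1$. Each term is non-decreasing along rays issued from a point of $C$. Large coefficients in the first group give the first condition in (11). Much larger coefficients in the second group then give the second.

Given $\beta>0$, we define the compact set of *parasitic pairs*

$$B=\{(x,y)\in U\times C\mid \nabla A_y(x)=0,\ |e(x,y)|\ge\beta\}.$$

When $\varphi$ is identifiable, $y$ is a non-degenerate minimizer of $A_y$, uniformly for $y\in C$. We then take $\beta$ so small that $B$ contains all pairs of $U\times C$ with $\nabla A_y(x)=0$ and $x\ne y$.

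**Definition 4.1.** The set $B$ *has exponent* $s$ if there is $K$ such that, for all $x_0\in\mathbb R^k$, $\lambda\ge1$ and $0<\epsilon<1$, the set

$$\{(\lambda(x-x_0),y)\mid (x,y)\in B,\ \lambda|x-x_0|_\infty\le1\}$$

can be covered by $K\epsilon^{-s}$ balls of radius $\epsilon$.

These sets are uniformly bounded in $\mathbb R^{2k}$, so $B$ always has exponent $2k$.

We now choose the directions in which the new parameters move the model. At a parasitic pair, they will produce either a non-zero gradient or a large mixed second derivative.

**Property 4.2.** Let $B$ have exponent $s<m(k+1)$, and let $c,M>0$. Then there is a smooth field $\nu(x)$ of linear maps $\mathbb R^m\to H$, with $\|\nu\|\le c$, such that for all $(x,y)\in B$ and $e=e(x,y)$:

$$\nu(x)^*e=0\quad\Longrightarrow\quad\max_i|\partial_i\nu(x)^*e|\ge M. \tag{12}$$

*Proof.* Choose a finite dimensional subspace $H_0$ on which all $e(x,y)$, $(x,y)\in B$, have a projection of norm at least $\beta/2$. For $\lambda\ge1$, we look for $\nu(x)=f(\lambda x)$ with

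$$f(\xi)=\sum_{a\in\mathbb Z^k}\zeta(\xi-a)P_a(\xi-a).$$

Here $\zeta$ is a cutoff function, equal to $1$ near $\{|\xi|_\infty\le1/2\}$ and supported in $\{|\xi|_\infty<1\}$. Each $P_a$ is an affine map from $\mathbb R^k$ to $\mathcal L(\mathbb R^m,H_0)$, whose coefficient vector has norm at most $1$. With $e=e(\xi/\lambda,y)$, set

$$\Theta(\xi,y)=\big(f(\xi)^*e,\ \partial_1f(\xi)^*e,\dots,\partial_kf(\xi)^*e\big)\in\mathbb R^{m(k+1)},$$

$$B_a=\{(\lambda x,y)\mid(x,y)\in B,\ |\lambda x-a|_\infty\le1/2\}.$$

The function $\Theta$ is Lipschitz on $B_a$. At each point of $B_a$ it is also an affine function of $P_a$, whose linear part has a bounded right inverse. Both bounds are independent of $\lambda$, of $a$ and of the coefficients.

Start with all $P_a=0$, and treat the $2^k$ classes of $\mathbb Z^k$ modulo $2$ one after the other. The supports within a class are disjoint. For $a$ in the $j$-th class, draw $P_a$ uniformly from the ball of radius $\eta_j\le1$.

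Cover $B_a$ by $K\epsilon^{-s}$ balls of radius $2\epsilon$ centered in $B_a$. If $|\Theta|<\epsilon$ somewhere on $B_a$, then $|\Theta|<K\epsilon$ at one of the centers. The probability of this event is at most

$$K\epsilon^{-s}(\epsilon/\eta_j)^{m(k+1)} .$$

This is less than $1$ for some $\epsilon=\gamma_j>0$ which depends on $\eta_j$, but not on $\lambda$ or $a$. So we can choose $P_a$ such that $|\Theta|\ge\gamma_j$ on $B_a$.

We take the $\eta_j$ decreasing so fast that the later classes change $\Theta$ by less than $\gamma_j/2$, and $\eta_1$ so small that $\|f\|\le c$. In the end $|\Theta|\ge\gamma$ on all the $B_a$, with $\gamma>0$ independent of $\lambda$. Since $\partial_i\nu(x)=\lambda\,\partial_if(\lambda x)$, (12) holds for $\lambda$ large. □

Let $q(r)=1-\exp(-r^2)$. It is increasing for $r>0$, and $q''<0$ on $[1,5]$. So we can fix $c>0$ such that

$$2c^2+q''<0\ \text{ on }[1,5],\qquad q(4)+16c^2<q(5). \tag{13}$$

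With $\nu$ given by Property 4.2 and $\tau>0$, we define

$$F^0(x,t)=\big[\varphi(x)+\tau\nu(x)t,\ \ \sigma(x)^2+\tau^2q(|t|)\big]. \tag{14}$$

**Property 4.3.** Let $B$ have exponent $s<m(k+1)$. For $M$ large enough and then $\tau$ small enough, $F^0$ is a collar, and the following holds for all $y\in C$. If $\ell_{\varphi(y)}F^0$ has zero gradient and positive semidefinite Hessian at a point $(x,t)$ with $|x|_\infty\le L+4$ and $|t|\le5$, then

$$x\in\operatorname{int}U\quad\text{and}\quad|e(x,y)|<\beta. \tag{15}$$

If $\varphi$ is identifiable, then moreover $(x,t)=(y,0)$, and the Hessian there is positive definite.

*Proof.* The function $J=\ell_{\varphi(y)}F^0$ is

$$J=A_y(x)-2\tau\langle t,\nu(x)^*e(x,y)\rangle+\tau^2\big(|\nu(x)t|^2+q(|t|)\big).$$

So (8) follows from (13), and (9) follows from (11) for $\tau$ small.

Let $\tau_j\to0$, and let $(x_j,t_j,y_j)$ be points as in the statement, which converge to $(x,t,y)$. Passing to the limit in $\nabla_xJ=0$ and $\tau^{-1}\nabla_tJ=0$ gives $\nabla A_y(x)=0$ and $\nu(x)^*e=0$. In particular $x\in\operatorname{int}U$ by (11).

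Divide by $\tau_j$ the rows and columns of the Hessian which correspond to $t$. In the limit we obtain the positive semidefinite matrix

$$\begin{pmatrix}\nabla^2A_y(x)&-2\,\partial_x(\nu^*e)^{\mathsf T}\\ -2\,\partial_x(\nu^*e)&2\nu^*\nu+\nabla_t^2\,q(|t|)\end{pmatrix}.$$

Its diagonal entries are bounded independently of $M$, hence so are all its entries. But $\partial_i(\nu^*e)=\partial_i\nu^*e-\nu^*\partial_i\varphi$. For $M$ large, (12) therefore implies $(x,y)\notin B$. So the limit satisfies (15). As these conditions are open, (15) holds for $\tau$ small.

Suppose now that $\varphi$ is identifiable. Then $x=y$, so $\xi=x_j-y_j\to0$, and $\sigma$ vanishes near $x_j$ for $j$ large. We drop the index $j$ and set $R=\varphi(x)+\tau\nu(x)t-\varphi(y)$. The derivative of $J$ in the direction $(\xi,t)$ vanishes:

$$\begin{aligned}0&=2\langle R,\ \varphi'(x)\xi+\tau(\partial_\xi\nu)t+\tau\nu t\rangle+\tau^2|t|q'(|t|)\\ &=2|R|^2+\tau^2|t|q'(|t|)+O\big(|R|\,|\xi|\,(|\xi|+\tau|t|)\big).\end{aligned}$$

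Since $\varphi$ is an embedding, $|\xi|\le K(|R|+\tau|t|)$. So the error term is $o(|R|^2+\tau^2|t|^2)$. On the other hand $|t|q'(|t|)\ge2\exp(-25)|t|^2$. For $j$ large this forces $R=0$ and $t=0$, hence $\xi=0$.

Finally, the Hessian at $(y,0)$ is the form $2|\varphi'(y)\xi+\tau\nu(y)t|^2+2\tau^2|t|^2$, which is positive definite. □

It remains to lead every point of the rim of the collar down to the true parameter, with one graph for all $z\in D$. The degrees can be bounded because $D$ has only $k$ dimensions.

**Property 4.4.** The collar (14) has a descent graph for every small enough mesh $h_0$.

*Proof.* By (13) we can choose $\eta$ with $\tau^2(q(4)+16c^2)<\eta<\tau^2q(5)$. For $z=\varphi(y)$ and $u=(y,\theta)$ one has $\ell_zF^0(u,4)\le\tau^2(q(4)+16c^2)$. So for $h_0$ small there is $\mu>0$ such that

$$\forall z\in D,\ \exists v\in T:\quad\ell_zF^0(v,4)<\eta-\mu. \tag{16}$$

Let $a_v\in H$ be the first component of $F^0(v,5)$. Comparing heights gives

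$$\ell_z[a_v,\eta]<\ell_zF^0(v,5)\qquad\forall z\in D,\ \forall v\in T. \tag{17}$$

Let $H_1$ be a finite dimensional subspace which contains the $a_v$, and let $\pi$ be the orthogonal projection on $H_1$. We take $H_1$ so close to the compact set $D$ that, whenever $z,z'\in D$ and $\pi z=\pi z'$, the functions $\ell_z$ and $\ell_{z'}$ differ by less than $\mu$ at all points $F^0(v,4)$. Let $X$ be a closed ball of $H_1$, centered at $0$, whose interior contains $\pi(D)$ and the $a_v$.

We claim that every $a\in X$ has at most $k+3$ *successors* $Q_j$, each of the form $[a',\eta]$ with $a'\in X$ or $F^0(v,4)$ with $v\in T$, such that

$$\min_j\ell_z(Q_j)<\ell_z[a,\eta]\qquad\forall z\in D. \tag{18}$$

If $a\in\partial X$, then $\langle a,a-z\rangle>0$ on $D$. So the single successor $[(1-s)a,\eta]$ works for small $s>0$.

Let $a$ be interior to $X$. Consider the pairs $(\Lambda,y)$, where $\Lambda:H_1\to\mathbb R^{k+1}$ is linear and $y\in\mathbb R^k$, such that $\pi\varphi(y)\ne a$ and $\Lambda(\pi\varphi(y)-a)=0$. They form a submanifold of codimension $k+1$, whose projection on the space of maps $\Lambda$ has measure zero. So there is a $\Lambda$ such that $\Lambda(\pi z-a)\ne0$ for all $z\in D$ with $\pi z\ne a$.

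Let $b_0,\dots,b_{k+1}$ be the vertices of a simplex of $\mathbb R^{k+1}$ with $0$ in its interior. For each such $z$,

$$\max_j\langle\Lambda^*b_j,\ z-a\rangle>0. \tag{19}$$

If the set $\{z\in D\mid\pi z=a\}$ is not empty, then (16) and the choice of $H_1$ give one $v\in T$ such that

$$\ell_zF^0(v,4)<\eta\le\ell_z[a,\eta]$$

on an open neighborhood of this set. On the rest of $D$, which is compact, (19) holds uniformly. There the $k+2$ points $[a+s\Lambda^*b_j,\eta]$ satisfy (18) for small $s>0$. This proves the claim.

With the successors fixed, (18) is an open condition on $a$. By compactness of $X$, finitely many lists of successors serve all $a\in X$. Let $V\subset X$ be the finite set made of the $a_v$ and of all the $a'$ which occur in these lists.

The graph has a vertex labelled $[a,\eta]$ for each $a\in V$. For each $v\in T$ it has a path of three vertices labelled $F^0(v,3)$, $F^0(v,4)$, $F^0(v,5)$, the first of which is the terminal. We draw an arrow from each $[a,\eta]$, $a\in V$, to the successors in one list which serves $a$. We also draw an arrow from each $F^0(v,5)$ to $[a_v,\eta]$.

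Many arrows may arrive at the same vertex $Q$. If there are $j_0\ge1$ of them, we attach to $Q$ a path of new vertices labelled $Q+\epsilon\omega,\dots,Q+j_0\epsilon\omega$, and let the $j$-th arrow end at the $j$-th new vertex instead. For $\epsilon>0$ small, the strict inequalities (17) and (18) are preserved. We now regard the arrows as edges.

Terminals have degree one. All degrees are at most $k+4$, and $k+4\le2n$ by (7). It remains to check iii) of Definition 3.2.

- At $[a,\eta]$ and at $F^0(v,5)$, it follows from (18) and (17).
- At a new vertex, the preceding vertex of its path is lower.
- At $F^0(v,4)$, one of $F^0(v,3)$ and $F^0(v,5)$ is lower, by the strict concavity (8).
- At a terminal where $\partial_r\ell_zF^0(v,3)\le0$, the vertex $F^0(v,4)$ is lower, again by (8). □

## 5. Proof of Theorem 1.1

### 5.1. Two additional parameters always suffice

Let $m=2$. Then (7) holds, and $B$ has exponent $2k<2(k+1)$. Properties 4.3, 4.4 and 3.3 give a map $F=[\psi,\rho]$ on $\widetilde C$. It satisfies $\rho\ge0$, and it satisfies (5) by (14). For $z\in D$, all traps of $J_z$ are interior and lie in $\{r<1\}$, where $F=F^0$.

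If $\varphi$ is identifiable, Property 4.3 shows that the hypotheses of Property 2.4 hold. This proves part 1.

For part 4, take $\beta\le\epsilon$ and $U$ inside the open $\epsilon$-neighborhood of $C$. For $z\in D$, the conclusion follows from (15). It consists of strict inequalities, so by (6) and compactness it remains true for all $z$ close enough to $D$.

### 5.2. One additional parameter suffices generically when $k\ge2$

Consider the identifiable models which have an extension with $m=1$ satisfying the hypotheses of Property 2.4.

They form an open set. Indeed, if $\varphi_1$ is close to such a model $\varphi$, then $\psi(x,t)+\varphi_1(x)-\varphi(x)$ and $\rho$ extend $\varphi_1$. For the data $\varphi_1(y)$, the new objective is $\mathcal C^2$-close to $J_{\varphi(y)}$ and vanishes at $(y,0)$. By Property 2.4, this point is its only trap and has a positive definite Hessian.

For density, it is enough to approximate $\varphi$ by models for which $B$ has exponent $k$. The argument of Section 5.1 then applies with $m=1$, since $k<k+1$ and $n=k+1\ge3$.

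We may suppose that $\varphi$ is a polynomial with values in a finite dimensional subspace $H_0$. Fix $U$ and $\sigma$. They remain admissible when we add to $\varphi$ a small $H_0$-valued polynomial $P$ of degree at most two. For $x\ne y$ in $\operatorname{int}U$, consider

$$\nabla A_y(x)=2\varphi'(x)^*(\varphi(x)-\varphi(y))+\nabla(\sigma^2)(x).$$

Adding to $\varphi$ the polynomial $x'\mapsto|x'-x|^2a$, with $a\in H_0$, changes this vector by $-2|y-x|^2\varphi'(x)^*a$. This can be any vector of $\mathbb R^k$. By the parametric transversality theorem, for almost every small $P$ the set

$$\Sigma=\{(x,y)\in\operatorname{int}U\times\operatorname{int}U\mid x\ne y,\ \nabla A_y(x)=0\}$$

of the perturbed model is a manifold of dimension $k$, or is empty. It contains $B$.

The set $\Sigma$ is definable in the real exponential field, which is o-minimal [23]. We use two standard facts.

- In a definable family of sets, the number of connected components is bounded [10, Chapter 3].
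- Suppose that a definable subset of $[-R,R]^{2k}$ has dimension at most $k$, and meets every affine subspace in at most $K_1$ components. Then for $0<\epsilon<1$ it can be covered by $K\epsilon^{-k}$ balls of radius $\epsilon$, where $K$ depends only on $k$, $R$ and $K_1$. This is the bound of metric entropy by Vitushkin's variations [26, Chapters 3 and 5].

The intersections of $\Sigma$ with a box and an affine subspace form one definable family. The sets of Definition 4.1 are contained in uniformly bounded images of intersections of $\Sigma$ with boxes under invertible affine maps. Hence $B$ has exponent $k$.

### 5.3. One additional parameter does not suffice when $k=1$

Let $x_0<\dots<x_7$ be interior points of the interval $C$. Choose a smooth immersed curve $\varphi_0$ in $\mathbb R^3\subset H$ whose only multiple points on $C$ are four distinct double points, given by the pairs

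$$\{x_0,x_7\},\quad\{x_1,x_4\},\quad\{x_2,x_5\},\quad\{x_3,x_6\}.$$

Let $I_j\subset C$ be disjoint closed intervals centered at the $x_j$. Choose $\epsilon$ so small that the balls of radius $4\epsilon$ around the double points are disjoint, and that the preimage in $C$ of each ball lies in the two corresponding intervals. The identifiable models $\varphi$ with $|\varphi-\varphi_0|<\epsilon$ on $C$ form a non-empty open set. Suppose that one of them has a benign extension with $\widetilde C\subset\mathbb R^2$.

Let $\{x_i,x_j\}$ be one of the pairs, and $z=\varphi(x_i)$. Every component of the relatively open set $\{J_z<4\epsilon^2\}$ contains a local minimizer, so this set is connected. It therefore contains an arc from $(x_i,0)$ to $(x_j,0)$.

Along this arc, $|\psi-\varphi_0(x_i)|<3\epsilon$. Hence the four arcs are disjoint, and each meets $C\times\{0\}$ only in its own two intervals. After passing to sub-arcs, each meets $C\times\{0\}$ only at its ends, one in each interval.

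The first arc and the segment between its ends form a Jordan curve. The other three arcs are disjoint, and join pairwise interlaced points of this curve without meeting it elsewhere. This is a plane drawing of the graph $K_{3,3}$, which is impossible. Part 2 is proved.

### 5.4. Unimodality can require $N-k$ additional parameters

By the disc theorem [13, Chapter 8], two smooth embeddings of a closed $k$-ball in $\mathbb R^N$, $k<N$, differ by a compactly supported diffeomorphism of $\mathbb R^N$. Apply this on a smooth convex neighborhood of $C$. We obtain such a diffeomorphism $\psi$ with $\psi(x,0)=\varphi(x)$ on $C$. Take $\rho=0$, and for $\widetilde C$ a large ball, which $\psi$ maps onto itself. This extension is unimodal, since the ball is convex.

For the lower bound, let $\epsilon=1/(4N)$. Consider the identifiable models such that $d(a,D)<\epsilon$ for all $a$ in the unit sphere $S^{N-1}$. They form an open set. It is not empty, because a diffeomorphism of $\mathbb R^N$ can send finitely many points of $C\times\{0\}$ to a fine net of the sphere. Suppose that such a model has a unimodal extension.

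We first show that, for $z\in D$ and $b>0$, every continuous map of a sphere into $\{J_z<b\}$ extends to the ball. Let $\Pi$ be the projection on $\widetilde C$. The flow of

$$\dot p=\Pi(p-\nabla J_z(p))-p$$

preserves $\widetilde C$ and satisfies $\frac{d}{ds}J_z\le-|\dot p|^2$. Its only rest point is $p(z)$, the unique zero of $J_z$. By compactness it brings all of $\widetilde C$, in finite time, into a convex relative neighborhood of $p(z)$ contained in $\{J_z<b\}$. As $J_z$ does not increase along the flow, this proves the assertion.

Triangulate $S^{N-1}$ by simplices $\Delta$ of diameter less than $\epsilon$. For each $\Delta$, choose $z_\Delta\in D$ within $2\epsilon$ of all points of $\Delta$. We construct a continuous map $f:S^{N-1}\to\widetilde C$ such that

$$\sqrt{J_{z_\Delta}(f(a))}<(4\dim\Delta+1)\,\epsilon\qquad\forall a\in\Delta .$$

A vertex $\Delta$ is sent to $p(z_\Delta)$. Suppose that $f$ is defined on the proper faces $\Delta'$ of $\Delta$. One has $|z_\Delta-z_{\Delta'}|\le4\epsilon$, and $\sqrt{J_z(p)}$ is $1$-Lipschitz in $z$. So the required inequality holds on $\partial\Delta$, and the previous paragraph extends $f$ to $\Delta$.

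It follows that $|\psi(f(a))-a|<(4N-1)\epsilon<1$ on the sphere. Hence $f(a)\ne f(-a)$ for all $a$. By the Borsuk–Ulam theorem [12], this is impossible for a continuous map into $\mathbb R^{k+m}$ if $k+m\le N-1$. So $m\ge N-k$, and part 3 is proved.

### 5.5. No penalty is needed in infinite dimension

Take the extension of Section 5.1 for an identifiable model. Let $0\le\zeta(t)\le1$ be a cutoff function equal to $1$ near $0$ and supported in $\{|t|<1\}$. By (14), and since $\rho>0$ for $t\ne0$, one has

$$\rho-\zeta^2\sigma^2=g\,|t|^2$$

with $g$ smooth and positive on $\widetilde C$. For $\epsilon>0$, define

$$\chi(p)=\big(\zeta\sigma,\ \sqrt g\,t,\ \epsilon\rho\,p\big)\in\mathbb R^{n+3},\qquad\text{so that}\qquad|\chi|^2=\rho+\epsilon^2\rho^2|p|^2 .$$

The map $(\psi,\chi)$ is an injective immersion. Indeed, the first three components of $\chi$ determine $\rho$, so $\chi$ determines $p$ smoothly where $\rho>0$. The set $\{\rho=0\}$ is $C_1\times\{0\}$. There $\psi=\varphi$ is an embedding, and the derivative of $\sqrt g\,t$ detects the $t$ directions.

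Let $T_j:\mathbb R^{n+3}\to H$ be linear isometries with mutually orthogonal ranges. Then $T_j^*\to0$ uniformly on compact sets. The map $\psi_j=\psi+T_j\chi$ equals $\varphi$ on $C\times\{0\}$, and

$$|\psi_j-z|^2=J_z+\epsilon^2\rho^2|p|^2+2\langle T_j^*(\psi-z),\chi\rangle .$$

For $\epsilon$ small and $j$ large, this is $\mathcal C^2$-close to $J_z$, uniformly for $z\in D$. So $(\psi_j,0)$ satisfies the hypotheses of Property 2.4, and is benign.

In the same way, $|\psi_j(p)-\psi_j(p')|^2$ differs from $|(\psi,\chi)(p)-(\psi,\chi)(p')|^2$ by $o(1)\,|p-p'|^2$ as $j\to\infty$. So $\psi_j$ is a bi-Lipschitz embedding for $j$ large.

Finally, let $v$ be a normal vector to $\psi_j(\widetilde C)$ at $\psi_j(p)$. Then $\langle v,\psi_j'(p)(p'-p)\rangle\le0$ for all $p'\in\widetilde C$, and Taylor's formula gives

$$\langle v,\psi_j(p')-\psi_j(p)\rangle\le K|v|\,|\psi_j(p')-\psi_j(p)|^2 .$$

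A closed set with this property is proximally smooth [5, Theorem 4.1], see also [4, Remark 2.7]. Part 5 is proved, and with it Theorem 1.1. □

**Remark 5.1.** For $k\ge2$, we do not know whether one additional parameter suffices for *every* identifiable model. Genericity was used only to obtain (12). The constructions of Properties 3.3 and 4.4 do not need it. □

## References

[1] N. Boumal, V. Voroninski, A. S. Bandeira: Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs, Comm. Pure Appl. Math. 73 (2020) 581–608.

[2] G. Chavent: New size×curvature conditions for strict quasiconvexity of sets, SIAM J. Control Optimization 29(6) (1991) 1348–1372.

[3] G. Chavent: Nonlinear Least Squares for Inverse Problems, Springer, Dordrecht (2010).

[4] G. Chavent: On p-convex, proximally smooth, quasi-convex, strictly quasi-convex and approximately convex sets, J. Convex Analysis 22(2) (2015) 427–446.

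[5] F. H. Clarke, R. J. Stern, P. R. Wolenski: Proximal smoothness and the lower-$C^2$ property, J. Convex Analysis 2 (1995) 117–144.

[6] R. Crane, F. Roosta: Invexifying regularization of non-linear least-squares problems, arXiv:2111.11027 (2021).

[7] C. Criscitiello: Doubling the dimension yields a benign landscape for the squared-stress, arXiv:2608.16799 (2026).

[9] S. K. Donaldson: Symplectic submanifolds and almost-complex geometry, J. Differ. Geom. 44 (1996) 666–705.

[10] L. van den Dries: Tame Topology and O-minimal Structures, Cambridge University Press, Cambridge (1998).

[11] J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani: The complexity of gradient descent: CLS = PPAD ∩ PLS, J. ACM 70(1) (2023).

[12] A. Hatcher: Algebraic Topology, Cambridge University Press, Cambridge (2002).

[13] M. W. Hirsch: Differential Topology, Springer, New York (1976).

[14] P. Hubáček, E. Yogev: Hardness of continuous local search: query complexity and cryptographic lower bounds, SIAM J. Comput. 49 (2020) 1128–1172.

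[15] K. Kawaguchi, L. P. Kaelbling: Elimination of all bad local minima in deep learning, in: Proc. AISTATS (2020).

[16] E. Levin, J. Kileel, N. Boumal: The effect of smooth parametrizations on nonconvex optimization landscapes, arXiv:2207.03512 (2022).

[17] S. Liang, R. Sun, J. D. Lee, R. Srikant: Adding one neuron can eliminate all bad local minima, in: Advances in Neural Information Processing Systems 31 (2018).

[18] S. Liang, R. Sun, R. Srikant: Revisiting landscape analysis in deep neural networks: eliminating decreasing paths to infinity, arXiv:1912.13472 (2019).

[19] J. Sohl-Dickstein, K. Kawaguchi: Eliminating all bad local minima from loss landscapes without even adding an extra unit, arXiv:1901.03909 (2019).

[20] W. W. Symes: Migration velocity analysis and waveform inversion, Geophys. Prospect. 56 (2008) 765–790.

[21] W. W. Symes, H. Chen, S. E. Minkoff: Solution of an acoustic transmission inverse problem by extended inversion, arXiv:2201.08891 (2022).

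[22] W. Thurston: The theory of foliations of codimension greater than one, Comment. Math. Helv. 49 (1974) 214–231.

[23] A. J. Wilkie: Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, J. Amer. Math. Soc. 9 (1996) 1051–1094.

[24] D. C. Wilson: Open mappings on manifolds and a counterexample to the Whyburn conjecture, Duke Math. J. 40 (1973) 705–716.

[25] L. Yan, H. Zhao: One extra dimension suffices for the complete-graph squared-stress, arXiv:2610.06531 (2026).

[26] Y. Yomdin, G. Comte: Tame Geometry with Application in Smooth Analysis, Lecture Notes in Mathematics 1834, Springer, Berlin (2004).
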